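# The Threshold of Plain Label Propagation in Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic planted bisection model, $n$ nodes form two hidden communities. At each step, two nodes are linked with probability $p$ if they share a community and with probability $q$ otherwise. Clementi, Di Ianni, Gambosi, Natale and Silvestri designed a five-phase protocol, inspired by the Label Propagation Algorithm (LPA), that finds the communities in logarithmic time when $p/q\ge n^b$, for any $b>0$. We ask what LPA itself does in this model.

For $p=\Theta(1/n)$, we prove that its threshold is $b=1$. If $p/q\le n/\mathrm{polylog}\,n$, one label takes over the whole network. If $p/q=\omega(n/\log n)$, all but $\log n$ nodes are classified correctly. The failure occurs even though the planted labeling is stable under LPA as soon as $p/q$ exceeds a constant.

## 1 Introduction

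Community detection asks for the groups of nodes that interact mostly among themselves. In opportunistic networks the links are short-lived and there is no central server, so the nodes must find these groups through their own encounters. Label propagation is an attractive method here, since each node stores a single label and always applies the same rule.

**The Dynamic Planted Bisection Model.** In $\text{dyn-}\mathcal G(n,p,q)$, the nodes are split into two unknown communities $V_1,V_2$ of size $N=n/2$. At each step an independent graph is drawn. It contains each pair inside a community with probability $p$ and each other pair with probability $q\le p$, independently. A labeling is *good* if it is constant on each community and differs between the two.

Clementi et al. [3] compute a good labeling in $O(\log n)$ steps when $p=\Theta(1/n)$ and $p/q\ge n^b$, for any constant $b>0$. Their protocol starts from a few sources and uses a global clock to switch between several labeling rules. In related asynchronous models, protocols that exchange real numbers handle constant ratios $p/q$ [1, 12].

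**Label Propagation Algorithms.** We study the synchronous form of the rule of Raghavan, Albert and Kumara [13], which we call *plain LPA*.

- Initially, all nodes have different labels.
- At each step, every node adopts a most frequent label among its current neighbors, breaking ties uniformly at random.
- A node with no neighbors keeps its label.

The closest rigorous analyses concern static graphs and use an order on the labels to break ties. Kothapalli, Pemmaraju and Sardeshmukh [11] show that such a variant recovers a planted partition when $p\ge n^{-1/4+\epsilon}$ and $q=O(p^2)$. Knierim et al. [10] and Kiwi et al. [9] study variants on $G(n,p)$, which has no communities.

**Majority Dynamics.** Majority rules with *two* labels have been analyzed on clustered graphs [5, 14, 16]. In particular, Shimizu and Shiraga [14] find transitions at constant values of $p/q$, above which two communities can disagree for a very long time.

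With *many* labels, the closest results are for the complete graph. There 3-Majority needs $\widetilde\Theta(\sqrt n)$ rounds [15], and $h$-Majority needs $\widetilde O(1+\sqrt n/h)$ rounds [6]. The case of many labels on other graphs is raised in [15]. These results do not say whether two communities elect different labels.

**Our Contribution.** We determine, up to a polylogarithmic factor, the ratio $p/q$ at which plain LPA starts to work. We write a.a.s. for "with probability $1-o(1)$".

**Theorem 1.** *Let $p=\Theta(1/n)$ and $0\le q\le p$. There are constants $c,C>0$, depending only on the bounds on $np$, such that plain LPA on $\text{dyn-}\mathcal G(n,p,q)$ behaves as follows. Put $T^*=C\sqrt{n/\log n}$.*

1. *If $p/q\le n/\log^Cn$, then a.a.s. all $n$ nodes hold the same label from step $T^*$ on, and no other label is ever held by more than $\sqrt n\log^Cn$ nodes.*
2. *If $p/q=\omega(n/\log n)$, then at any given step $t\in[T^*,n^2]$ the labeling a.a.s. differs from a good one on at most $\log n$ nodes. If $p/q=\omega(n)$, it is a.a.s. good.*
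3. *For every $q$, a.a.s. no label is held by more than $C\sqrt{n\log n}$ nodes during the first $c\sqrt{n/\log n}$ steps.*

So for $p/q=n^b$, plain LPA fails for every $b<1$, whereas the protocol of [3] succeeds for every $b>0$. When $1/2<b<1$, the communities merge before a typical node has met anyone from the other side.

The planted labeling itself is not fragile. If LPA starts there and $p/q$ exceeds a constant, the expected fraction of errors after $n^2$ steps is $O(q/p+n^{-2})$ (Theorem 6). The difficulty lies in reaching that labeling.

The time scale in Theorem 1 is in line with the results on the complete graph. Our main result is the threshold, and most of the work goes into part 1.

### 1.1 The Analysis: Overview

A rare label of frequency $x$ gains about $\kappa x^2$ per step, for a constant $\kappa$, because a node occasionally sees it twice. Random fluctuations dominate this gain until $x$ is roughly $n^{-1/2}$. After roughly $\sqrt n$ steps, some label escapes from this range and conquers its community.

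That label then leaks into the other community at rate $\mu\approx q/p$, where its frequency grows by about $\mu+\kappa x^2$ per step. The invasion therefore takes $\mu^{-1/2}$ steps, far fewer than $1/\mu$. The second community survives only if one of its own labels escapes within that time.

We show that the first label to escape leads all others by $\sqrt n/\mathrm{polylog}\,n$ steps. Comparing this lead with $\mu^{-1/2}$ gives the threshold $\mu\approx1/n$. A union bound over pairs of labels cannot exclude a near tie, since there are polynomially many competitors. We treat them all at once, by a Gaussian comparison.

## 2 The Analysis: Formal Description

The algorithm has no phases, but we divide its execution into five. Put
$$L=\log n,\qquad \nu=n^{-1/2},\qquad \mu=\frac q{p+q},\qquad D=N(p+q),\qquad \rho=1-e^{-D}.$$
Logarithms are natural, $n$ is large, and no constant depends on $q$. We omit roundings.

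Let $x_i^r(t)$ be the fraction of $V_r$ holding label $i$ at step $t$, and define
$$z_i^r=(1-\mu)x_i^r+\mu x_i^{3-r},\qquad \gamma^r=\sum_i(z_i^r)^2 .$$
We observe a set $R$ of communities, in one of two ways.

- In the *global view*, $\mu$ is arbitrary, $R=\{1,2\}$ and $Q=\begin{pmatrix}1-\mu&\mu\\ \mu&1-\mu\end{pmatrix}$.
- In the *local view*, $\mu\le L/n$, $R=\{r\}$ and $Q=(1)$.

Write $x_i=(x_i^r)_{r\in R}$ and $\sigma_i=\sum_{r\in R}x_i^r$. The *size* of label $i$ is $\|x_i\|_\infty$, and $M(t)$ is the largest size at step $t$. We have $z_i^r=(Qx_i)^r$ exactly in the global view, and up to $L/n$ in the local view. Theorems 2–4 hold in both views.

### Stage I: Emergence of a Leader

**Phase 1: Random Drift.** For a constant $K\ge1$, let $T=K\sqrt{n/L}$ and $y=1/T$. A label is *heavy* if $x_i^1+x_i^2\ge y$ at some step $t\le T$, and *light* otherwise.

**Theorem 2.** *Constants $K$ and $\delta>0$ can be fixed so that, for any constant $a\ge1$, a.a.s. at most $n^{1/2-\delta}$ labels are heavy and $M$ reaches $L^a\nu$ by step $3T/4$.*

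The proof is in Appendix B.1. Light labels contribute at most $y$ to $\gamma^r$, and heavy ones at most $n^{1/2-\delta}(M+L/n)^2$. Hence a.a.s., for $r\in R$,
$$\gamma^r\le2y\quad\text{and}\quad\sum_i(x_i^r)^2\le 2y\qquad\text{whenever } t\le T\text{ and }M(t)\le\nu\,\mathrm{polylog}\,n.\tag{1}$$

**Phase 2: Symmetry Breaking.** The two largest labels now separate.

**Theorem 3.** *For every constant $a\ge2$ there is a constant $a'>a+1$ with the following property. Put $g=L^a\nu$ and $H=L^{a'}\nu$. There is a stopping time $\tau_2$ such that, a.a.s.:*

- *$\tau_2\le7T/8$, $M\le2H$ up to step $\tau_2$, and $M(\tau_2)\ge H/2$;*
- *at step $\tau_2$, one label exceeds all others in size by at least $g$.*

*Idea of the proof* (see Appendix B.2). We linearize the process around a deterministic trajectory. The noise collected early is amplified, and it can be replaced by Gaussian noise that is independent across labels. Gaussian integration by parts then excludes a near tie.

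**Phase 3: Isolation.** The additive gap becomes a multiplicative one.

**Theorem 4.** *There are a constant $b_0$, a number $B\in[L^2\nu,L^{b_0}\nu]$ and a stopping time $\tau_3$ such that, a.a.s.:*

- *$\tau_3\le T$, and $M\le2LB$ up to step $\tau_3$;*
- *at step $\tau_3$, one label, the leader, has size at least $LB$, and every other label has size at most $B$.*

The proof is in Appendix B.3.

### Stage II: Takeover

**Phase 4: Invasion.** The leader spreads before any other label has time to grow.

**Theorem 5.** *Fix $\varepsilon\in(0,1/4)$, and in the global view assume $\mu\ge L^2B^2$. A.a.s., the leader reaches $\sigma_i\ge|R|-\varepsilon$ within $O(1/(LB))$ steps after $\tau_3$, while every other label has $\sigma_j\le3B$ for $\Omega(1/B)$ steps after $\tau_3$.*

**Phase 5: Saturation.** The remaining minority shrinks geometrically.

**Theorem 6.** *There are constants $\varepsilon,\mu_0,c_2>0$ such that the following holds from any starting configuration.*

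- *(a) If $x_i^1+x_i^2\ge2-\varepsilon$, then a.a.s. all nodes hold $i$ after $O(L)$ steps.*
- *(b) If $\mu\le\mu_0$ and $x_i^r\ge1-\varepsilon$, then $\mathbf E[1-x_i^r(t)]\le(1-c_2)^t+O(\mu+n^{-2})$ for all $t\le n^2$.*

These two theorems are proved in Appendices B.4 and B.5.

## 3 The Threshold: Proof of Theorem 1

**Merging.** Use the global view. If $C\ge2b_0+3$ and $p/q\le n/L^C$, then $\mu\ge L^2B^2$. By Theorems 4, 5 and 6(a), a.a.s. all nodes hold the leader by step
$$\tau_3+O(1/(LB))+O(L)\le2T.$$
This configuration is absorbing. Every other label has size at most $2LB$ up to $\tau_3$, and at most $3B$ from then until absorption. This proves part 1.

**Detection.** Now $\mu=o(L/n)$. Apply Theorems 4, 5 and 6(b) in the local view of each community. Fix $t\in[2T,n^2]$. Outside an event of probability $o(1)$, the expected number of nodes not holding the leader of their community at step $t$ is $O(n\mu+1/n)$. This is $o(L)$, and it is $o(1)$ if $p/q=\omega(n)$. By Markov's inequality, it remains to show that the two leaders differ.

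Let $f(t)$ be the fraction of $V_r$ holding labels that started in the other community. The values $z_j^r$ of these labels sum to at most $f+\mu$. So Lemma 7(b) below gives, while $f\le y$,
$$\mathbf E_tf(t+1)\le(1+C'y)f(t)+C'\mu$$
for a constant $C'$, where $\mathbf E_t$ is conditional on the history up to step $t$. Hence $(1+C'y)^{-t}f(t)+C'\mu(T-t)$ is a nonnegative supermartingale for $t\le T$, until $f$ exceeds $y$. Since $f(0)=0$, this happens by step $T$ with probability
$$O(\mu T/y)=O(\mu n/L)=o(1).$$
At step $\tau_3\le T$ the leader of $V_r$ has size at least $LB>y$. So a.a.s. it started in $V_r$, which proves part 2.

**Time.** Let $s=x_i^1+x_i^2$ and $h=\sqrt L\,\nu$. As long as $s\le4C_0h$, Lemma 7(b) and inequality (4) below give
$$s(t)\le 1/N+O(th^2)+C_0h.$$
So a.a.s. $s\le4C_0h$ for all labels during $\Omega(1/h)$ steps. This proves part 3. ∎

## 4 Conclusions

On sparse dynamic graphs, plain LPA needs a nearly linear ratio $p/q$ and polynomial time. The sources and timed phases of [3] remove both limitations.

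We have not located the threshold inside the window between $n/\log^Cn$ and $n/\log n$, and we have not optimized $C$. An extreme-value heuristic suggests that escape times fluctuate by about $T/\log n$, which would place the threshold at $n/\log^3n$. We leave this as a conjecture. Denser snapshots, other tie-breaking rules and edge-Markovian graphs also remain open.

## Appendix A. Useful Tools

One step is a function of independent variables: one for each pair of nodes, and one tie-breaker for each node. Each variable affects at most two nodes. We use two standard inequalities for functions of independent variables.

- *Finner* [8]: if each variable affects at most two of the functions $f_u\ge0$, then $\mathbf E\prod_uf_u\le\prod_u(\mathbf Ef_u^2)^{1/2}$.
- *Efron–Stein* [7]: $\mathrm{Var}f\le\frac12\sum_k\mathbf E(f-f^{(k)})^2$, where $f^{(k)}$ is obtained by resampling the $k$th variable.

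Define the drift $d_i^r$ and the noise $\xi_i^r$ by
$$x_i^r(t+1)=e^{-D}x_i^r+\rho z_i^r+d_i^r+\xi_i^r,\qquad \mathbf E_t\xi_i^r=0,$$
where $d_i^r$ is determined by the configuration at step $t$. Put
$$\kappa=\sum_{k\ge3}\binom{k-1}2\frac{e^{-D}D^k}{k!}=\Theta(1).$$
Note that $x_i^r\le2z_i^r$, because $\mu\le1/2$.

**Lemma 7 (Drift).** *Fix a community and omit its index. For a constant $c_1>0$,*

- *(a) $d_i=\kappa z_i(z_i-\gamma)+O\big(z_i(\max_jz_j^2+1/n)\big)$;*
- *(b) $d_i\le O\big(z_i(z_i+1/n)\big)$;*
- *(c) $d_i\ge z_i(1-z_i)\big(c_1z_i-O(\max_{j\ne i}z_j+1/n)\big)$.*

*Proof.* Fix a node $u$, and let $p_{uv}\in\{p,q\}$ be the edge probabilities, with $p_{uu}=p$. Replace each possible edge $uv$, including a loop at $u$, by a Poisson$(p_{uv})$ number of parallel edges. Then $u$ sees a Poisson$(D)$ number of independent labels with law $z$.

The two versions can be coupled to differ at each $v\neq u$ with probability $O(p_{uv}^2)$, and at the loop with probability $O(1/n)$. A difference matters for label $i$ only if $u$ holds $i$ or sees $i$ in one of the versions. Averaged over $u$, the error in the probability of holding $i$ next is thus $O(z_i/n)$. These errors sum to zero over the labels, so each is $O(z_i(1-z_i)/n)$.

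Given $k\ge1$ samples, the rule amounts to choosing uniformly among the samples that carry a most frequent label. Let $W\in[0,k]$ be $k$ times the probability of choosing the first sample, given all of them. Label $i$ is adopted with probability $z_ih_k$, where $h_k=\mathbf E[W\mid\text{the first sample is }i]$.

If no two samples agree, then $W=1$. If exactly one pair agrees, then $W=k/2$ when that pair contains the first sample, and $W=0$ otherwise. Two given pairs both agree with probability at most $\max_jz_j^2$. Hence
$$h_k=1+\binom{k-1}2(z_i-\gamma)+O\big(k^5\max_jz_j^2\big),$$
which gives (a).

We have $W\le1$ unless the first sample is repeated. So $h_k\le1+k^2z_i$, which gives (b).

We have $W\ge1$ unless a label other than $i$ is repeated. So $h_k\ge1-k^2\sum_{j\ne i}z_j^2$. A direct count gives $h_3=1+z_i(1-z_i)-\sum_{j\ne i}z_j^2$. Since $\sum_{j\ne i}z_j^2\le(1-z_i)\max_{j\ne i}z_j$, part (c) follows. ∎

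Let $P=e^{-D}I+\rho Q$, a doubly stochastic matrix. When $M\le\nu\,\mathrm{polylog}\,n$, part (a) gives, in both views,
$$x_i^r(t+1)=(Px_i)^r+\kappa(Qx_i)^r\big((Qx_i)^r-\gamma^r\big)+\xi_i^r+O(L/n).\tag{2}$$

For nonnegative $x\in\mathbb R^R$, define the symmetric matrix $\Gamma(x)$, linear in $x$, by the equality in
$$\alpha^\top\Gamma(x)\alpha=\rho\sum_{r,r'}x^rQ_{rr'}\big[\rho\alpha_{r'}^2+e^{-D}(\alpha_r-\alpha_{r'})^2\big]\ \ge\ \rho^2\sum_r(Qx)^r\alpha_r^2.\tag{3}$$

**Lemma 8 (Covariances).** *For $r,r'\in R$,*
$$N\,\mathrm{Cov}_t(\xi_i^r,\xi_j^{r'})=\mathbf 1_{i=j}\,\Gamma(x_i)_{rr'}+O(M^2+L/n).$$
*If $M=o(1)$, then also $\mathrm{Var}_t\,\sigma_i(t+1)=\Omega(\sigma_i/N)$.*

*Proof.* Let $m=\max_{i,\,r\in R}z_i^r$, so that $1/n\le m\le M+L/n$. Let $Y_u^i$ indicate that $u$ holds $i$ at the next step. For $u\in V_r$, its mean is $e^{-D}+O(m)$ if $u$ holds $i$ now, and $z_i^r(\rho+O(m))$ otherwise.

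For $u\ne v$, the variables $Y_u^i$ and $Y_v^j$ share only the edge $uv$. Therefore
$$\mathrm{Cov}(Y_u^i,Y_v^j)=p_{uv}(1-p_{uv})\,\Delta^i_{uv}\Delta^j_{vu},$$
where $\Delta_{uv}^i$ is the mean of $Y_u^i$ with that edge present minus its mean with the edge absent.

A node sees a repeated label with probability $O(m)$, and $\mathbf E[1/(1+\mathrm{Poisson}(D))]=\rho/D$. So $\Delta^i_{uv}$ equals

- $\rho/D+O(m)$ if $v$ holds $i$ and $u$ does not;
- $-e^{-D}+O(m)$ if $u$ holds $i$ and $v$ does not;
- $O(z_i^r)$ if neither holds $i$, and $O(1)$ if both do.

Sum over $u\in V_r$ and $v\in V_{r'}$, including $u=v$. For $i\ne j$ this gives $N\,\mathrm{Cov}_t=O(m^2)$. For $i=j$ it gives
$$\mathbf 1_{r=r'}\,\rho\,(z_i^r+e^{-D}x_i^r)-\rho e^{-D}\frac{Np_{rr'}}D(x_i^r+x_i^{r'})+O\big(m(z_i^r+z_i^{r'})\big),$$
where $p_{rr'}$ is the edge probability between $V_r$ and $V_{r'}$. In the global view the main term is $\Gamma(x_i)_{rr'}$. In the local view it is $\rho^2x_i^r+O(\mu)$, and it is at least $\rho^2z_i^r$. Both claims follow, using (3). ∎

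The next lemma is a Freedman-type bound. Concentration over many steps is used in a similar way in [15].

**Lemma 9 (Noise).** *For a constant $C_1\ge1$ and all $\alpha\in[-N,N]^2$,*
$$\mathbf E_t\,e^{\alpha_1\xi_i^1+\alpha_2\xi_i^2}\le\exp\Big(\frac{C_1}N\sum_r\alpha_r^2z_i^r(1-z_i^r)\Big).$$
*Consequently, there is a constant $C_0\ge1$ such that, for a fixed time interval, fixed $h\in(0,1]$ and fixed weights $\alpha_r(t)\in[-1,1]$, with probability at least $1-2n^{-20}$,*
$$\Big|\sum_{t,r}\alpha_r(t)\xi_i^r(t)\Big|\le h\sum_{t,r}\alpha_r(t)^2z_i^r(t)\big(1-z_i^r(t)\big)+\frac{C_0L}{nh}.\tag{4}$$

*Proof.* Apply Finner's inequality to $f_u=\exp(\alpha_r(Y_u^i-\mathbf E_tY_u^i)/N)$ for $u\in V_r$. We have $\log\mathbf E_tf_u^2=O(\alpha_r^2\,\mathrm{Var}_tY_u^i/N^2)$.

Lemma 7(b) gives $\sum_{u\in V_r}\mathbf E_tY_u^i=O(Nz_i^r)$. Summing this over the other labels gives $\sum_{u\in V_r}(1-\mathbf E_tY_u^i)=O(N(1-z_i^r))$. So the variances sum to $O(Nz_i^r(1-z_i^r))$, which proves the first claim.

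For (4), multiply the weights by $\pm Nh/C_1$ and apply Markov's inequality to the resulting exponential supermartingale. ∎

The lemma also applies after conditioning on the history at a stopping time, with $h$ and the weights depending on that history. By a union bound, we assume (4) for all labels, all intervals in $[0,n^2]$, and all the choices of $h$ and weights that we use.

For a single step, optimizing $h$ gives, with conditional probability $1-O(n^{-20})$,
$$|\xi_i^r|=O\big(\sqrt{Lz_i^r/n}+L/n\big).\tag{5}$$
By (2) and (5), when $M$ first reaches a level in $[L\nu,\nu\,\mathrm{polylog}\,n]$, it is at most twice that level.

**Fact 10.** *Let $u(0)\ge u_0$ and $\lambda>0$. Suppose that $u(t)-u(0)\ge\lambda t-\eta$ whenever $u(0),\dots,u(t-1)\in[u_0-\eta,u_1)$. Then $u$ reaches $u_1$ within $1+(u_1-u_0+\eta)/\lambda$ steps.*

Indeed, by induction $u$ cannot leave the interval from below.

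## Appendix B. Proofs for the Five Phases

### B.1 Random Drift: Proof of Theorem 2

**Heavy labels.** This part works for any constant $K\ge1$. Let $s(t)=x_i^1+x_i^2$. If $s(t)<y$ and $0\le\theta\le Ny$, then Lemmas 7(b) and 9 give
$$\mathbf E_te^{\theta s(t+1)}\le e^{\theta(1+C'y)s(t)}$$
for a constant $C'$. Put $\theta_t=Ny(1+C'y)^{-t}$, which is at least $e^{-C'}Ny$ for $t\le T$.

The process $e^{\theta_ts(t)}-1$, stopped when $s\ge y$, is a nonnegative supermartingale starting from $e^y-1\le2y$. If $i$ is heavy, the process reaches
$$\exp(e^{-C'}Ny^2)-1=n^{2\delta}-1,\qquad\text{where }\delta=\frac{e^{-C'}}{4K^2}.$$
So the expected number of heavy labels is $O(\sqrt L\,n^{1/2-2\delta})$. Markov's inequality proves the first claim, and hence (1).

**Reaching the level $\sigma^*$.** Let $\sigma^*=K_1\sqrt L\,\nu$. We choose the constant $K_1$ large, and then $K$ large compared with $K_1$. We show that a.a.s. some $\sigma_i$ reaches $\sigma^*$ by step $T/2$.

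Define $\beta$ by $\beta\sqrt{\sigma^*}=L/20$. Let $\varphi(s)=s\cosh(\beta\sqrt s)$ on $[0,2\sigma^*]$, continued by its tangent line beyond. This function is convex and $n^{0.08}$-Lipschitz. On $[0,2\sigma^*]$,
$$\varphi''(s)=\frac{\beta^2}4\Big(\cosh(\beta\sqrt s)+3\,\frac{\sinh(\beta\sqrt s)}{\beta\sqrt s}\Big).$$
There we have $s\varphi''\ge\beta^2\varphi/4$ and $s\varphi'\le L\varphi$, and $\log\varphi''$ is $\beta$-Lipschitz as a function of $\sqrt s$.

Stop when some $\sigma_i\ge\sigma^*$, or when $\gamma^r>2y$ for some $r\in R$. Before this, take a label with $\sigma=\sigma_i(t)\ge1/N$, and put $\sigma'=\sigma_i(t+1)$. Lemma 7(a) gives $\mathbf E_t\sigma'-\sigma\ge-O(y\sigma)$. By (2) and (5), with probability $1-O(n^{-20})$,
$$|\sqrt{\sigma'}-\sqrt\sigma|\le|\sigma'-\sigma|/\sqrt\sigma=O(L\nu)\le1/\beta.$$
On this event $\sigma'\le2\sigma^*$, and $\varphi''\ge\varphi''(\sigma)/e$ between $\sigma$ and $\sigma'$.

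Use Taylor's formula on this event and convexity outside it. With Lemma 8, we obtain
$$\mathbf E_t\varphi(\sigma')\ge\varphi(\sigma)\big(1+\Omega(\beta^2/N)-O(yL)\big)\ge(1+\lambda)\varphi(\sigma),\qquad\lambda=\Omega(L^{3/2}\nu/K_1).$$
The last inequality holds because $yL=L^{3/2}\nu/K$ and $K/K_1$ is large. The conclusion is trivial for $\sigma=0$.

Thus $Z(t)=\sum_i\varphi(\sigma_i(t))$ satisfies $Z(0)\ge1$ and $\mathbf E_tZ(t+1)\ge(1+\lambda)Z(t)$.

Resampling one variable changes $Z(t+1)$ by $O(n^{-0.92})$, and a resampled edge changes with probability $O(1/n)$. Efron–Stein gives $\mathrm{Var}_tZ(t+1)=O(n^{-0.84})$. So the martingale part of $(1+\lambda)^{-t}Z(t)$ has variance $o(1)$ up to step $T$.

A.a.s., if we have not stopped by step $T/2$, then $Z(T/2)\ge\frac12(1+\lambda)^{T/2}\ge n$, since $\lambda T=\Omega(KL/K_1)$. But $Z\le2n^{1/20}$ before stopping. Hence a.a.s. we stop by step $T/2$, and by (1) the reason is that some $\sigma_i\ge\sigma^*$.

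**Reaching the level $L^a\nu$.** Follow that label while $M<L^a\nu$. For $\sigma_i\ge\sigma^*/2$ and large $K_1$, (1) and (2) give a drift of at least $\kappa\sigma_i^2/4$.

Apply (4) with $h=\kappa\sigma^*/32$. Its additive term is $O(\sigma^*/K_1^2)\le\sigma^*/2$. So over any interval on which $\sigma_i\ge\sigma^*/2$, the increase of $\sigma_i$ is at least $\sum_t\kappa\sigma_i^2/8-\sigma^*/2$.

Apply Fact 10 to the intervals $[2^j\sigma^*,2^{j+1}\sigma^*]$. Then $M$ reaches $L^a\nu$ within $O(1/\sigma^*)\le T/4$ further steps. ∎

### B.2 Symmetry Breaking: Proof of Theorem 3

Put $A=L^{a+2}$, $\ell=A^{C_*}$ and $H=A\ell\nu$, where the constant $C_*$ is chosen last. Exponents written as $A^{O(1)}$ do not depend on $C_*$.

Let $\tau_1$ be the first step with $M\ge\ell\nu$. Condition on the history at $\tau_1$ and restart the clock there. By Theorem 2 and (1), we may assume that $\tau_1\le3T/4$, that $\ell\nu\le M(0)\le2\ell\nu$, and that $\sum_ix_i^r(0)^2\le2y$.

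**Step 1: a deterministic trajectory.** Let
$$\bar\gamma^r(t)=\sum_i\big((QP^tx_i(0))^r\big)^2,$$
which is at most $2y$ by convexity. Define $\bar x_i(0)=x_i(0)$ and $\bar x_i(t+1)=\Phi_t(\bar x_i(t))$, where
$$\Phi_t(x)^r=(Px)^r+\kappa(Qx)^r\big((Qx)^r-\bar\gamma^r(t)\big).$$
Let $w$ be the first step at which some $\bar x_i^r\ge H$, and put $\tau_2=\tau_1+w$. The largest coordinate at step $w$ is $(1+o(1))H$.

The quantity $S(t)=\max_i\sum_r\bar x_i^r(t)$ satisfies
$$S(t)+\kappa S(t)^2/4\le S(t+1)\le S(t)+\kappa S(t)^2.$$
Since $S(0)\in[\ell\nu,4\ell\nu]$, it follows that
$$w=\Theta\Big(\frac1{\ell\nu}\Big),\qquad\sum_{t<w}S(t)=O(\log A),\qquad\sum_{t<w}\frac1{S(t)}=\Omega\Big(\frac1{\ell^2\nu^2}\Big).\tag{6}$$
In particular $\tau_2\le7T/8$.

Let $J_i(s,t)$ be the Jacobian of $\Phi_{t-1}\circ\dots\circ\Phi_s$ at $\bar x_i(s)$. Its entries are nonnegative, and its row sums are at most $\prod_{t<w}(1+2\kappa S(t))=A^{O(1)}$.

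**Step 2: linearization.** Let $\vartheta$ be the first step at which some $\|x_i-\bar x_i\|_\infty$ exceeds $A^{C_2}\nu$, for a constant $C_2$ fixed below. Before step $\min(w,\vartheta)$ we have $M\le2H$.

For a light label, (1) and (2) give $x_i(t+1)=Px_i(t)+\xi_i(t)+O(L/n)$. Apply (4) with weights from $P^{t-1-s}$ and $h=\sqrt\ell\,\nu$. This yields
$$x_i(t)=P^tx_i(0)+O(L\nu/\sqrt\ell).$$
Both $\gamma^r$ and $\bar\gamma^r$ are sums of squares of probability vectors, and heavy labels contribute $O(n^{1/2-\delta}H^2)$ to each. Hence $|\gamma^r-\bar\gamma^r|=O(L\nu/\sqrt\ell)$. For every label, (2) now becomes
$$x_i(t+1)=\Phi_t(x_i(t))+\xi_i(t)+O(AL\sqrt\ell/n).$$

Put $U_i(t)=\sum_{s<t}J_i(s+1,t)\,\xi_i(s)$. For $t\le\min(w,\vartheta)$, apply (4) with rescaled weights and $h=\nu$. Since $wH=O(A)$, this gives $\|U_i(t)\|_\infty\le A^{O(1)}\nu$. Fix $C_2$ larger than this exponent.

The map $\Phi_t$ is quadratic, so
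$$\|x_i(t)-\bar x_i(t)-U_i(t)\|_\infty\le wA^{O(1)}\,\frac{AL\sqrt\ell+A^{2C_2}}n=o(\nu)$$
when $C_*$ is large. Therefore a.a.s. $\vartheta>w$, and for all $i$,
$$x_i(w)=\bar x_i(w)+U_i(w)+o(\nu).\tag{7}$$
This proves the claims about $M$.

**Step 3: Gaussian noise.** Let $\zeta_i(s)$ be independent centered Gaussian vectors with covariance $\Gamma(\bar x_i(s))/N$. Put $G_i=\sum_{s<w}J_i(s+1,w)\,\zeta_i(s)$, and let $\varsigma_i^r$ be the standard deviation of $G_i^r$.

Call $(i,r)$ a *candidate* if $\bar x_i^r(w)\ge H/2$. We claim that every candidate has $\varsigma_i^r=\Omega(A\nu)$.

Let $\alpha(s)$ be row $r$ of $J_i(s+1,w)$. Coordinatewise, $\Phi_t'(x)x\ge\Phi_t(x)$. As the Jacobians are nonnegative, induction gives $J_i(s+1,w)\bar x_i(s+1)\ge\bar x_i(w)$. Also $\bar x_i(s+1)\le3Q\bar x_i(s)$. Hence $\alpha(s)\cdot Q\bar x_i(s)\ge H/6$. By (3), Cauchy–Schwarz and (6),
$$(\varsigma_i^r)^2\ge\frac{\rho^2}N\sum_{s<w}\frac{(H/6)^2}{S(s)}=\Omega(A^2\nu^2).$$

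**Step 4: no near tie under Gaussian noise.** Steps 4 and 5 adapt the smooth-maximum form of Lindeberg's method, as used by Chatterjee [2] and by Chernozhukov, Chetverikov and Kato [4].

Let $\beta=L/(A\nu)$. For a vector $v$, define a probability distribution on the candidates by
$$\pi_i^r\propto\exp\big(\beta(\bar x_i^r(w)+v_i^r)\big).$$
Put $\pi_i=\sum_r\pi_i^r$ and $F(v)=1-\sum_i\pi_i^2$.

Take $v=G$. Different labels are independent, and $\mathrm{Cov}(G_i^r,G_i^{r'})\le\varsigma_i^r\varsigma_i^{r'}$. Gaussian integration by parts therefore gives
$$\mathbf E\sum_{(i,r)}\frac{G_i^r}{\varsigma_i^r}\,\pi_i^r\ \ge\ \beta\,\mathbf E\sum_{(i,r)}\varsigma_i^r\pi_i^r(1-\pi_i)\ \ge\ \Omega(L)\,\mathbf EF(G),$$
where the sums run over the candidates. The left side is at most the expected maximum of at most $2n$ standard Gaussians, which is $O(\sqrt L)$. Hence $\mathbf EF(G)=O(L^{-1/2})$.

**Step 5: back to the process.** The value $F$ is the probability that two independent samples from $\pi$ have different labels.

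Consider the expectation of a bounded function of $k$ such samples. Differentiating it in a coordinate $\omega$ multiplies the function by
$$\beta\big(\#\{\text{samples equal to }\omega\}-k\,\mathbf 1\{\text{one further sample equals }\omega\}\big).$$
The absolute values of these multipliers sum over $\omega$ to at most $2k\beta$. So the absolute values of the second partial derivatives of $F$ sum to $O(\beta^2)$, and those of the third sum to $O(\beta^3)$.

From step $\vartheta$ on, replace $\xi(s)$ by an independent copy of $\zeta(s)$. A.a.s. this leaves $U(w)$ unchanged. Now exchange the increments of $U(w)$ for those of $G$, one at a time, from last to first. At step $s$, condition on the past and on the later Gaussian increments, and expand $F$ by Taylor's formula.

- The first-order terms have mean zero.
- By Lemma 8 and the definition of $\vartheta$, the two weighted increments have covariance matrices that differ entrywise by at most $A^{O(1)}\nu/N$.
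- By (5) and Gaussian tail bounds, the maximum norm of either weighted increment has third moment at most $n^{-9/4}\,\mathrm{polylog}\,n$.

Summing over the $w$ steps gives, for large $C_*$,
$$|\mathbf EF(U(w))-\mathbf EF(G)|\le A^{O(1)}/\ell+n^{-1/4}\,\mathrm{polylog}\,n=o(1).$$

So a.a.s. $F(U(w))\le0.1$, and then some label has $\pi_i\ge0.9$. One of its candidates has weight at least $0.45$, while every candidate of another label has weight at most $0.1$. By (7), that candidate leads them by at least $1/\beta-o(\nu)\ge g$.

Finally, non-candidates have value at most $H/2+A^{C_2}\nu$, while $M(w)\ge H-A^{C_2}\nu$. So they trail by more than $g$ as well. ∎

### B.3 Isolation: Proof of Theorem 4

For a constant $a\ge2$, take $g$, $H$ and $\tau_2$ from Theorem 3. Put $B=32H^2/g$, and let $\tau_3$ be the first step with $M\ge LB$. We prove the theorem in two cases.

- *Weak coupling:* $\mu\le g/L$. This includes the local view.
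- *Strong coupling:* $\mu\ge L^3B^2/\nu$.

These cases suffice. With $a=2$, strong coupling covers all $\mu\ge L^{C_3}\nu$, for some constant $C_3$. With $a=C_3+1$, weak coupling covers the rest.

Under strong coupling, the difference $\Delta_i=x_i^1-x_i^2$ satisfies, before $\tau_3$,
$$\Delta_i(t+1)=(1-2\rho\mu)\Delta_i(t)+O(L^2B^2)+\xi_i^1-\xi_i^2.$$
Unroll this from the start of the process, and apply (4) with geometric weights and $h=LB$. Up to $\tau_3$ we get
$$|\Delta_i|\le1/N+O(L^2B^2/\mu)+O(\nu^2/B)=o(\nu).$$

We track the coordinates $x_i^r$ under weak coupling, and the averages $\sigma_i/2$ under strong coupling. Restart the clock at $\tau_2$. Let $u(t)$ be the tracked quantity that is largest at that moment, and put $H_0=u(0)\in[H/3,2H]$. Let $m(t)$ be the maximum of $H/4$ and all tracked quantities of the other labels.

Work until the original clock reaches $\min(\tau_3,T)$. Apply (1), (2), and (4) with $h=g/L$. In both cases there is an $\eta=O(g/L)$ such that, as long as $u\ge H/4$,
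$$u(t)\ge H_0-\eta+\sum_{s<t}\big(\kappa u(s)^2-\eta u(s)\big),$$
$$m(t)\le H_0-g+\eta+\sum_{s<t}\big(\kappa m(s)^2+\eta m(s)\big).$$
Here weak coupling lets us absorb migration into $\eta$. Under strong coupling, migration cancels in the average, and the quadratic term changes by $O(\Delta_i^2)=o(1/n)$.

Let $b_1$ and $b_2$ be the orbits of $b\mapsto b+\kappa b^2$ starting from $H_0-g/4$ and $H_0-3g/4$. Since $\eta=o(g)$, induction gives
$$u(t)\ge b_1(t)+\eta/\kappa,\qquad m(t)\le b_2(t)-\eta/\kappa.$$

Each application of the map lowers $1/b$ by $\kappa/(1+\kappa b)$. As $b_1\le u\le2LB$, we must have $\kappa t\le1/b_1(0)+O(LB/H)$. So the phase lasts $O(1/H)=o(T)$ steps, and $\tau_3\le T$. Throughout the phase,
$$\frac1{b_2(t)}\ge\frac1{b_2(0)}-\kappa t\ge\frac g{8H^2}-O(LB/H)\ge\frac g{16H^2}.$$
The last inequality holds because $g/H^2=\sqrt n/\mathrm{polylog}\,n$, while $LB/H$ is polylogarithmic.

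Thus $m\le B/2$, and all other labels have size at most $B$. ∎

### B.4 Invasion: Proof of Theorem 5

Restart the clock at $\tau_3$, and use (4) with $h=B$. Its additive term is $o(B)$.

A label $j$ other than the leader starts with $\sigma_j\le2B$. By Lemma 7(b), its drift is at most $O(B^2)$ while $\sigma_j\le3B$. This includes the migration term $\mu\le B^2$ of the local view. So
$$\sigma_j(t)\le2B+O(tB^2)+o(B)\le3B$$
for $\Omega(1/B)$ steps. We work within this period.

Drop the index of the leader, and put $W=\sum_{r\in R}(z^r)^2(1-z^r)$. Lemma 7(c) and (4), together with $z(c_1z/2-O(B))\ge-O(B^2)$, give
$$\sigma(t_2)-\sigma(t_1)\ge\sum_{t_1\le t<t_2}\Big(\frac{c_1}2W(t)-O(B^2)\Big)-B.\tag{8}$$

If $LB/2\le\sigma\le1/2$, then $W=\Omega(\sigma^2)$. In the local view, this remains true up to $\sigma=1-\varepsilon$.

In the global view, suppose that $1/4\le\sigma\le2-\varepsilon$. Let $z_+\ge z_-$ be the two values $z^r$; they sum to $\sigma$. Then $z_+\ge1/8$ and $z_-\le1-\varepsilon/2$, so $W=\Omega\big((1-z_+)+z_-^2\big)$. Moreover,
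$$1-z_+\ge\mu(2-\sigma)\ge\varepsilon\mu,\qquad \sigma-1=z_--(1-z_+).$$
Therefore $W=\Omega\big(\mu+(\sigma-1)^2\big)$.

In every case $W=\Omega(L^2B^2)$, so the summand in (8) is $\Omega(W)$.

Apply Fact 10 to the dyadic intervals starting from $LB$. They are crossed in $O(1/(LB))$ steps in total, up to $1-\varepsilon$ in the local view and up to $1/2$ in the global view.

In the global view, divide the remaining range into the interval $|\sigma-1|\le\sqrt\mu$ and the intervals on which $2^j\sqrt\mu\le|\sigma-1|\le2^{j+1}\sqrt\mu$. Since $B=o(\sqrt\mu)$, Fact 10 bounds the total crossing time by
$$\sum_{j\ge0}O\big(2^{-j}\mu^{-1/2}\big)=O(1/(LB)).$$
This is $o(1/B)$, so it fits within the period above. ∎

### B.5 Saturation: Proof of Theorem 6

By Lemma 7(c), there are constants $\varepsilon\in(0,1/4)$ and $c_2\in(0,\rho)$ such that $d_i^r\ge c_2(1-z_i^r)$ whenever $1-z_i^r\le3\varepsilon$. Put $\mu_0=c_2\varepsilon/4$.

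For (b), let $v=1-x_i^r$, so that $1-z_i^r\le v+\mu$. While $v\le2\varepsilon$,
$$\mathbf E_tv(t+1)\le(1-c_2)v(t)+\mu.\tag{9}$$
Apply (4) with $h=c_2/2$. Over any interval on which $v\le2\varepsilon$, the increase of $v$ is at most
$$\sum_t\big(2\mu-c_2v(t)/2\big)+O(L/n).$$
The summands are nonpositive when $v\ge\varepsilon$. Starting the interval at the last step with $v\le\varepsilon$, we get $v\le\varepsilon+2\mu+o(1)\le2\varepsilon$. This holds for $n^2$ steps with probability $1-O(n^{-10})$. Iterating (9) proves (b).

For (a), let $v=2-x_i^1-x_i^2$. Now $\sum_r(1-z_i^r)=v$, so the same argument holds without the terms in $\mu$. After $O(L)$ steps, $\mathbf Ev=O(n^{-2})$. Since $Nv$ is an integer, a.a.s. $v=0$. ∎

## References

[1] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, L. Trevisan. Average whenever you meet: opportunistic protocols for community detection. arXiv:1703.05045.

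[2] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[3] A. Clementi, M. Di Ianni, G. Gambosi, E. Natale, R. Silvestri. Distributed community detection in dynamic graphs. arXiv:1302.5607.

[4] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2013.

[5] E. Cruciani, E. Natale, G. Scornavacca. Distributed community detection via metastability of the 2-Choices dynamics. arXiv:1805.01406.

[6] F. d'Amore, J. Rybicki, N. Shimizu, T. Shiraga, R. Vacus. Nearly-optimal time-sample trade-off in consensus dynamics. arXiv:2610.40562.

[7] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981. For the form used here, see J. M. Steele, *Annals of Statistics* 14, 1986.

[8] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

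[9] M. Kiwi, L. Lichev, D. Mitsche, P. Prałat. Consensus in label propagation on binomial random graphs. arXiv:2302.03569.

[10] C. Knierim, J. Lengler, P. Pfister, U. Schaller, A. Steger. The maximum label propagation algorithm on sparse random graphs. *APPROX/RANDOM*, 2019.

[11] K. Kothapalli, S. V. Pemmaraju, V. Sardeshmukh. On the analysis of a label propagation algorithm for community detection. arXiv:1210.3735.

[12] F. Mallmann-Trenn, C. Musco, C. Musco. Eigenvector computation and community detection in asynchronous gossip models. arXiv:1804.08548.

[13] U. N. Raghavan, R. Albert, S. Kumara. Near linear time algorithm to detect community structures in large-scale networks. *Physical Review E* 76, 036106, 2007.

[14] N. Shimizu, T. Shiraga. Phase transitions of Best-of-two and Best-of-three on stochastic block models. *Random Structures & Algorithms* 59, 2021.

[15] N. Shimizu, T. Shiraga. 3-Majority and 2-Choices with many opinions. arXiv:2503.02426.

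[16] H. Wang, J. Wei, Z. Zhang. Consensus on dynamic stochastic block models: fast convergence and phase transitions. arXiv:2209.03999.
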